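# Markdown Pricing Under an Arbitrary Parametric Demand Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who does not know the demand curve posts $T$ prices and may never raise the price. Tight regret bounds for this problem are known for a few specific classes, and for the hardest family of each *markdown dimension* (Jia, Li and Ravi [13]). We characterize the regret of every individual family, without assuming differentiability, unimodality or identifiability. We introduce the *disclosure coefficient* $\Lambda$, whose definition involves neither policies nor noise. For every finite family $\mathcal F$, the minimax regret lies between $\Lambda$ and $(\Lambda+\sqrt T)\log|\mathcal F|$, up to powers of $\log T$. For a Lipschitz family with $d$ parameters, $d$ replaces $\log|\mathcal F|$. Within the same loss, our policy meets every achievable curve-by-curve regret target and matches the Bayes-optimal markdown policy for every prior. It can be computed in time polynomial in $|\mathcal F|$, $T$ and the number of prices. The factor $\log|\mathcal F|$ is necessary for $\Lambda$, and lowering the exponent of the additive $\sqrt T$ is NP-hard.

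## 1 Introduction

A markdown cannot be undone, so each price experiment permanently removes some of the seller's options. Chen [5] and Jia, Li and Ravi [12] showed that this raises the regret for Lipschitz unimodal revenue to $T^{3/4}$. For parametric demand, Jia, Li and Ravi [13] asked for a single framework that explains the regret of different families. They proposed the markdown dimension $d$, and obtained the rates $\log^2T$ for $d=0$ and $T^{d/(d+1)}$ for finite $d\ge1$.

Their lower bounds hold for *some* family of each dimension. A seller, however, faces one particular family, and its dimension can be a poor guide. For instance, two curves that coincide on an interval already make the dimension infinite. Families of infinite dimension can have zero regret, linear regret, or a rate in between. This leads to our first question.

> Q1) What quantity determines the markdown regret of a given family?

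Each known policy is also designed around one kind of structure and one worst-case guarantee. A seller may instead hold a prior, or want a better guarantee on simple curves than on complex ones. The second possibility is left open in Remark 4 of [13].

> Q2) Is there one pricing method that is nearly optimal for every family, every prior and every achievable set of guarantees?

Finally, the known separations from unconstrained pricing are examples, and do not say when a separation occurs.

> Q3) For which families is the markdown constraint costly?

We answer all three questions whenever the regret is at least $\sqrt T$.

### 1.1 Our Contributions

1. **A Complexity Measure for Each Family.** An adversary draws a demand curve and gradually discloses information about it as the price falls. The adversary wins if every price, when reached, looks too costly for the uncertainty that remains about its demand. The disclosure coefficient $\Lambda$ is the largest cost-to-uncertainty ratio that the adversary can sustain. It bounds the regret from both sides for the *same* family, which answers Q1.

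2. **A Universal Policy.** Our basic rule holds the current price while the posterior variance of its demand justifies its cost, and marks down otherwise. The rule never plans future experiments. Even so, it can fail only if every markdown policy fails, because its own observations then form a winning disclosure. A committee of such rules answers Q2.

3. **The Price of Monotonicity.** Forbidding all disclosure gives a coefficient $\Lambda^0$ that characterizes unconstrained pricing. Comparing $\Lambda$ with $\Lambda^0$ answers Q3.

4. **Limits.** The factor $\log|\mathcal F|$ cannot be removed from our characterization. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently computable quantity extends it to regret $T^a$ with $a<1/2$.

| | Markdown dimension [13] | Disclosure coefficient |
|---|---|---|
| Parametric families covered | smooth, identifiable, robust, Lipschitz optimal price | all finite or Lipschitz families |
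| Lower bound holds for | one family per dimension | every family |
| Gap between the bounds | exponential in the dimension | linear in the number of parameters |
| Objective | minimax | minimax, curve-by-curve, Bayesian |
| Regret below $\sqrt T$ | dimension $0$ | NP-hard in general |

Table 1: Comparison, ignoring powers of $\log T$.

### 1.2 Related Work

The closest work is [13], whose extended version calls the markdown dimension the *crossing number*. Salem, Gupta and Kamble [16] obtain $\tilde O(\sqrt T)$ regret with monotone actions under smoothness, convexity and a curvature condition. Broder and Rusmevichientong [3] treat parametric pricing without the constraint. For irrevocable Bayesian bandits with independent arms, [7, 11] approximate the optimal *reward* within a constant factor, which does not control regret.

For unconstrained bandits, the Decision-Estimation Coefficient [8, 9] characterizes regret up to an estimation factor such as $\log|\mathcal F|$, and [4] develops a quantile version. Our $\Lambda^0$ is a relative of these quantities. Their algorithms need every action to remain available, so they do not apply to markdowns.

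We borrow several tools. Comparing regret with information gain is due to Russo and Van Roy [15]. Gradual disclosure goes back to Aumann and Maschler [1], and threshold rules are standard in streaming submodular optimization [2]. Our ledgers adapt a counting argument for the eluder dimension [14], and we select priors by exponential weights [10].

## 2 Model and Assumptions

There are $T\ge2$ rounds and prices $1\ge x_1>\dots>x_N\ge0$. A *demand function* $D$ maps prices into an interval $I\subseteq[0,1]$. It belongs to a known family $\mathcal F$, which is finite unless stated otherwise. Define
$$R_D(x)=xD(x),\qquad R_D^*=\max_iR_D(x_i),\qquad \Delta_D(i)=R^*_D-R_D(x_i).$$
In round $t$, a possibly randomized policy selects an index $i_t$ and observes a demand $Y_t$ with mean $D(x_{i_t})$. A *markdown policy* satisfies $i_1\le\dots\le i_T$.

**Definition 1** (Regret). Let $\mathrm{Reg}(\pi,D)=\mathbb E\sum_t\Delta_D(i_t)$. The *minimax regret* is $\mathrm{Reg}^*(\mathcal F)=\inf_\pi\sup_{D\in\mathcal F}\mathrm{Reg}(\pi,D)$, where $\pi$ ranges over markdown policies.

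### 2.1 Basic Assumptions

Our only assumption concerns the noise.

**Assumption 1** (Noise). Given the past, a demand with mean $m$ has a known law $\nu_m$. There is a $K\ge1$ such that, for all $m,m'\in I$ and $s\in\mathbb R$,
$$\mathbb E_{\nu_m}e^{s(Y-m)}\le e^{s^2/2},\qquad \mathrm{KL}(\nu_m\|\nu_{m'})\le K(m-m')^2 .$$

Examples are unit-variance Gaussian demand and Bernoulli demand with means bounded away from $0$ and $1$. Theorem 1 also covers any unknown demand law on $[0,1]$. Indeed, replacing $Y$ by $2\,\mathrm{Bernoulli}(\frac14+\frac Y2)-\frac12$ preserves the mean and enforces the assumption.

Throughout, we write
$$H=1+\ln|\mathcal F|,\qquad L=\lceil\log_2T\rceil+1,\qquad \eta=\frac1{200L^4}.$$
The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $L$ and $K$. An algorithm is *efficient* if it is correct with probability $1-\delta$ and runs in time polynomial in $|\mathcal F|,N,T,K$ and $\log(1/\delta)$. In our algorithms, arithmetic, sampling from $\nu_m$ and evaluating its density take unit time.

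Infinite families and price sets reduce to finite ones.

**Proposition 1** (Discretization). Let $\mathcal F$ be any family on a price set $X\subseteq[0,1]$, and let $\varepsilon=T^{-2}K^{-1/2}$. Let $\mathcal F_0\subseteq\mathcal F$ be a finite $\varepsilon$-net in the sup norm. Suppose a nondecreasing map $g$ from $X$ to a finite set $X_0\subseteq X$ satisfies $|g(x)-x|\le\varepsilon$ and $|D(g(x))-D(x)|\le\varepsilon$ for all $x$ and $D$. Then the minimax regrets of $(\mathcal F,X)$ and $(\mathcal F_0,X_0)$ differ by $O(1)$.

### 2.2 Warm-up: Two Curves

Suppose two equally likely curves differ by at most $\varepsilon$ at all prices above $1-h$. The first is optimized at price $1$, and the second at a much lower price. Above $1-h$, a round plausibly costs a constant and yields information $\varepsilon^2$. The cost per unit of information is thus $\varepsilon^{-2}$.

Below $1-h$, let us tell the seller the true curve. If it is the first one, a round now costs about $h^2$, yields no information, and uses up a fraction $1/T$ of the horizon.

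Count both information and elapsed time as progress. Then at every price a unit of progress costs at least about $\min\{\varepsilon^{-2},Th^2\}$, which is the usual lower bound. Our definition allows any prior and any schedule of disclosures in this argument.

### 2.3 The Disclosure Coefficient

A *budget* is a function $B:\mathcal F\to(0,\infty)$, thought of as a regret target. For a distribution $\rho$ on $\mathcal F$, define the *progress rate* at index $i$ as
$$w(\rho,i)=\mathrm{Var}_{D\sim\rho}\big(D(x_i)\big)+\frac1T .$$

**Definition 2** (Poor Price). Index $i$ is *poor* under $\rho$ if
$$\rho\{D:\ \Delta_D(i)>B(D)\,w(\rho,i)\}\ge\eta .$$

**Definition 3** (Lure). A *disclosure* is a joint law of $D\in\mathcal F$ and signals $S_1,\dots,S_N$. Its *prior* is the law of $D$. Let $\rho_i$ be the law of $D$ given $S_1,\dots,S_i$. The disclosure is a *$B$-lure* if
$$\mathbb P\big[\text{every index } i\text{ is poor under }\rho_i\big]\ge\eta .$$

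**Definition 4** (Disclosure Coefficient). $\Lambda(\mathcal F)$ is the supremum of the constants $\lambda>0$ for which a $\lambda$-lure exists. $\Lambda^0(\mathcal F)$ is the same supremum with all signals empty. An empty supremum is $0$.

The hard instances of [13] and of [5, 12] correspond to the following lures.

**Proposition 2** (Polynomials). Let $d\ge1$ and $\gamma=2^{-d-1}$, and let the prices include $\frac12$ and $1$. Put
$$D_0(x)=\gamma(2-x),\qquad D_1(x)=D_0(x)+\gamma(2-2x)^d.$$
For $0<h\le\frac1{16}$, a $B$-lure exists whenever $B(D_0)\le\gamma Th^2$ and $B(D_1)<\frac\gamma8\,(h^{2d}+1/T)^{-1}$. In particular, $\Lambda=\Omega_d(T^{d/(d+1)})$.

**Proposition 3** (Tents). Let $R_\theta(x)=(3-\theta-|x-\theta|)/8$ for $x,\theta\in[\frac12,1]$, and let $T^{1/4}$ be a multiple of $16$. On any grid of prices and peaks containing the multiples of $T^{-1/4}$, we have $\Lambda\ge T^{3/4}/128$. However, with prices in $[\frac12,1]$, every subfamily of $m$ curves has minimax regret $\tilde O(m^{1/3}T^{2/3})$.

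So even a one-parameter family can be polynomially harder than all its subfamilies of polylogarithmic size. No lower bound argument based on a few curves can answer Q1.

## 3 Finite Families

We begin with a Bayesian rule that is allowed to fail.

---
**Algorithm 1** Hold-or-Cut Rule.

1. Input: a prior $\mu$ and a budget $B$. Set $\rho\leftarrow\mu$ and $i\leftarrow1$.
2. For $t=1,\dots,T$:
   - While $i\le N$ and $i$ is poor under $\rho$, set $i\leftarrow i+1$.
   - If $i>N$, **quit**.
   - Request index $i$ and announce the *forecast* $(r_t,w_t)=\big(\mathbb E_\rho R_D(x_i),\,w(\rho,i)\big)$.
   - Observe the demand at $x_i$ and update $\rho$ by Bayes' rule.

---

A forecast is a claim that the optimal revenue is within about $B(D)w_t$ of $r_t$. The rule may quit or make a false claim with probability $1/\mathrm{polylog}\,T$, which would cause nearly linear regret. We therefore run several copies and let them check one another.

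A *scout* is a copy of Algorithm 1 that uses only its own observations. It *halts* if it quits, if its next round would make $\sum_sw_s$ exceed $W=250HL^2$, or if its shortfall $\sum_s(r_s-x_{i_s}Y_s)$ exceeds $\Gamma=\sqrt{2T/\eta}$.

A set $A$ of forecasts *covers* $(r,w)$ if it contains two forecasts $(r',w')$ and $(r'',w'')$, possibly equal, such that
$$w',w''\le2w\qquad\text{and}\qquad|r-r'|\le2|r'-r''|+w .$$

---
**Algorithm 2** Committee Policy.

1. Input: a budget $B$ and a distribution over priors.
2. Create $k=2L^3$ scouts with independently drawn priors, and $L$ empty *ledgers*.
3. Repeat until $T$ rounds have been played:
   - Remove the halted scouts. If no scout remains, post $x_N$ until the end.
   - Select a scout with the smallest requested index.
   - If every ledger covers its forecast, post its price and give it the observed demand.
   - Otherwise, add the forecast to one ledger that does not cover it, and *dismiss* the scout.

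---

Each scout's requested index only increases, and scouts only leave. Hence Algorithm 2 is a markdown policy.

**Theorem 1** (Upper Bound). For every $\mathcal F$ and $B$, at least one of the following exists:

(a) a $B$-lure;

(b) a distribution over priors for which the Committee Policy satisfies
$$\mathrm{Reg}(\pi,D)\le C\,HL^5\big(B(D)+L^2\sqrt T\big)\qquad\text{for all }D\in\mathcal F,$$
where $C$ is an absolute constant.

An efficient algorithm finds one of the two.

A lure obstructs every markdown policy.

**Theorem 2** (Lower Bound). If a $B$-lure has prior $\mu$, then every markdown policy $\pi$ satisfies
$$\sum_{D:\,B(D)<T}\mu(D)\,\frac{\mathrm{Reg}(\pi,D)}{B(D)}\ \ge\ \frac{\eta^4}{8K}.$$

Together they give our main result.

**Theorem 3** (Characterization). Let $\mathcal F$ be any finite family.

1. **[Minimax]** We have
$$\frac{\eta^4}{8K}\,\Lambda(\mathcal F)\ \le\ \mathrm{Reg}^*(\mathcal F)\ \le\ O(HL^5)\big(\Lambda(\mathcal F)+L^2\sqrt T\big).$$
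A markdown policy with regret $\tilde O(H)(\mathrm{Reg}^*+\sqrt T)$ can be found efficiently.
2. **[Curve by curve]** Given a budget $A$, suppose some markdown policy has regret at most $A(D)$ for every $D$. Then one with regret $\tilde O(H)(A(D)+\sqrt T)$ for every $D$ can be found efficiently.
3. **[Bayesian]** Given a prior $\kappa$, let $\mathrm{OPT}$ be the infimum of $\mathbb E_{D\sim\kappa}\mathrm{Reg}(\pi,D)$ over markdown policies. A markdown policy with Bayesian regret $\tilde O(H)(\mathrm{OPT}+\sqrt T)$ can be found efficiently.

**Remark 1.** The regret bounds do not depend on the number of prices. The powers of $\log T$ are large, and we have not optimized them.

**Remark 2.** Theorems 1 and 2 say which guarantees can hold simultaneously, and so settle the question in Remark 4 of [13]. For example, take $d=2$ and $h=T^{-1/4}\,\mathrm{polylog}\,T$ in Proposition 2, with Gaussian noise. Any markdown policy with $\tilde O(\sqrt T)$ regret on the linear curve $D_0$ then has regret $\tilde\Omega(T)$ on the quadratic curve $D_1$.

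## 4 Parametric Families and the Price of Monotonicity

Suppose $D(x;\theta)$ is Lipschitz in $(x,\theta)$, with $\theta$ in a bounded subset of $\mathbb R^d$. Proposition 1 applies with $H=O(d\log T)$. The Lipschitz constant, the diameter and $K$ enter $H$ only inside the logarithm.

**Corollary 1** (Parametric Families). With $\Lambda$ evaluated on this discretization,
$$\tilde\Omega(\Lambda)-O(1)\ \le\ \mathrm{Reg}^*\ \le\ \tilde O(d)\,(\Lambda+\sqrt T).$$

Thus $\Lambda$ determines the regret exponent of every such family whenever that exponent exceeds $\frac12$. The same holds for infinite-dimensional families that admit a discretization with $H=\mathrm{polylog}\,T$.

**Corollary 2** (Price of Monotonicity). The minimax regret without the markdown constraint lies between $\tilde\Omega(\Lambda^0)$ and $\tilde O(H)(\Lambda^0+\sqrt T)$.

For parametric families, and counting regret from $\sqrt T$ upward, the constraint therefore costs a power of $T$ exactly when $(\Lambda+\sqrt T)/(\Lambda^0+\sqrt T)$ grows as a power of $T$.

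**Remark 3.** Our proofs use only the order of the indices. Repeating the price list $q+1$ times extends Theorem 3 to sellers who may raise the price $q$ times.

## 5 Limits of the Characterization

Theorem 3 loses a factor $H$, so it does not recover the nonparametric upper bounds of [5, 12]. It also loses an additive $\sqrt T$, so it does not recover the $\log^2T$ rate of [13]. Neither loss can be removed in general. Both results below use unit-variance Gaussian noise and nonincreasing demand functions.

**Theorem 4** (The Factor $H$). For all large $T$, there is a family with $H=\Theta(T^{1/4})$, $\Lambda=\tilde O(\sqrt T)$ and $\mathrm{Reg}^*=\Omega(T^{3/4})$.

**Theorem 5** (The Term $\sqrt T$). Fix $a<\frac12$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm running in time polynomial in $|\mathcal F|,N,T$ computes a number $V$ with
$$\mathrm{Reg}^*\ \le\ V\ \le\ \mathrm{polylog}(|\mathcal F|NT)\cdot(\mathrm{Reg}^*+T^a).$$

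For $a=\frac12$, the proof of Theorem 3 computes such a number.

## A Omitted Proofs in Section 2

### A.1 Proof of Proposition 1

Given a policy on $X$, post $g(x)$ whenever it asks for $x$. Given a policy for $(\mathcal F_0,X_0)$, use it unchanged on $\mathcal F$, and compare each curve with its neighbor in $\mathcal F_0$.

In both cases the mean demands move by at most $\varepsilon$ and the gaps by $O(\varepsilon)$. The two laws of the observations are within KL divergence $KT\varepsilon^2=T^{-3}$. By Pinsker's inequality, the regret changes by $O(1)$. ∎

### A.2 Proof of Proposition 2

Use the uniform prior, and reveal $D$ at the first price below $1-h$.

At a price $x\ge1-h$, the variance is at most $h^{2d}$. Also $R_{D_1}(x)\le\gamma(1+(2h)^d)\le\frac98\gamma$, whereas $R_{D_1}(\frac12)=\frac54\gamma$. So $x$ is poor.

On the event $D=D_0$, a price $x<1-h$ has variance $0$ and gap $\gamma(1-x)^2>\gamma h^2$, so it is poor too. For the last claim, take $h=T^{-1/(2d+2)}/16$. ∎

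### A.3 Proof of Proposition 3

Let $h=T^{-1/4}$, and draw $\theta$ uniformly from the multiples of $h$ in $[\frac12,1]$. At price $x$, reveal $\theta$ if $\theta\ge x+h$. Fix $\lambda<T^{3/4}/128$.

If $\theta$ has been revealed, the variance is $0$ and the gap is at least $h/8$. So $x$ is poor.

Suppose $\theta$ has not been revealed and $x\ge\frac78$. The posterior is uniform on at least $3/(8h)$ peaks. All peaks $\theta\le x$ give the same demand at $x$. At most one other peak remains, and its demand differs by at most $h/2$. Hence $w\le h^3+1/T\le2h^3$. With posterior probability at least $\frac12$ we have $\theta\le\frac34$, and then the gap is at least $\frac1{64}$. So $x$ is poor.

If $\theta\ge\frac{15}{16}$, which has probability at least $\frac18$, every price falls under one of these two cases. This is a $\lambda$-lure.

Now take $m$ candidate peaks and a step $g\in(0,1]$. Visit the prices $x=\max\{\theta-g,\frac12\}$ in decreasing order, for $O(g^{-2}\log T)$ rounds each. Stay at the first whose average revenue is below $(3-x-g)/8$, or else at the last. With probability $1-1/T$, any price at which the policy settles is within $g$ of the true peak. The regret is $O(mg^{-2}\log T+Tg)$, and we take $g=\min\{1,(m/T)^{1/3}\}$. ∎

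## B Proofs of Upper Bounds

We use the Donsker–Varadhan inequality $\mathbb E_QZ\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^Z$.

### B.1 Forecasts

Forecasts lie in $[0,1]\times[1/T,1]$. Fix the true curve $D$, and call $(r,w)$ *$b$-accurate* if $|R_D^*-r|\le bw$. The next lemma shows that a few forecasts control all the others.

**Lemma 1** (Few Surprises).

(i) Let $b\ge1$. A forecast covered by a set of $b$-accurate forecasts is $11b$-accurate.

(ii) A sequence in which no forecast is covered by its predecessors has length at most $L^2$.

*Proof.* (i) Both $r'$ and $r''$ are within $2bw$ of $R_D^*$. Hence $|R^*_D-r|\le2bw+8bw+w\le 11bw$.

(ii) Group the forecasts by the interval $(2^{-j-1},2^{-j}]$ that contains $w$. There are at most $L$ groups, and within a group the condition $w',w''\le2w$ always holds.

List one group in order as $(r_1,w_1),(r_2,w_2),\dots$, and put $d_l=|r_l-r_1|$. Taking $r'=r_1$ and $r''=r_{l-1}$ gives $d_l>2d_{l-1}+1/T$ for $l\ge2$. Thus $1\ge d_l>2^{l-2}/T$, so $l\le L$. ∎

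### B.2 A Single Scout

In this subsection, $D\sim\mu$ and Algorithm 1 runs with the same prior $\mu$.

**Lemma 2** (Failure Is a Lure). If Algorithm 1 quits with probability at least $\eta$, then there is a $B$-lure with prior $\mu$.

*Proof.* Let $S_i$ be the possibly empty list of demands observed at index $i$. The number $\sigma_i$ of rounds played at indices at most $i$ is a bounded stopping time. The signals $S_1,\dots,S_i$ are exactly the history up to $\sigma_i$. So $\rho_i$ is the algorithm's posterior at time $\sigma_i$.

If the algorithm quits, it has passed every index $i$. It did so at time $\sigma_i$, because $i$ was poor under that posterior. ∎

Put $b_D=B(D)+\sqrt{T/\eta}$. Call a scout *sound* if, when run alone, it plays $T$ rounds before halting and all its forecasts are $11b_D$-accurate.

**Lemma 3.** If Algorithm 1 quits with probability at most $2\eta$, then the scout is unsound with probability at most $1/(40L^2)$.

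*Proof.* Run Algorithm 1 without the two additional halting rules. We bound three further causes of failure.

*Total progress.* In a given round, let $\bar\nu$ be the predictive law of the demand and $\bar m$ its mean. Assumption 1 and Hoeffding's lemma give $\mathbb E_{\bar\nu}e^{s(Y-\bar m)}\le e^{5s^2/8}$. Therefore
$$\mathrm{KL}(\nu_m\|\bar\nu)\ge\sup_s\big\{s(m-\bar m)-\tfrac58s^2\big\}=\tfrac25(m-\bar m)^2 .$$
The posterior average of the left side is the expected drop in the entropy of the posterior. These drops sum to at most $\ln|\mathcal F|$. Hence $\mathbb E\sum_tw_t\le\frac52\ln|\mathcal F|+1\le\frac52H$. By Markov's inequality, $\sum_tw_t>W$ with probability at most $1/(100L^2)$.

*Shortfall.* Under the joint law, the shortfall is a martingale with respect to the observed history. Its increments have conditional variance at most $\frac54$. By Kolmogorov's inequality, it ever exceeds $\Gamma$ with probability at most $\eta$.

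*Accuracy.* Condition on the history before a played round $t$. The requested index is not poor, so $\Delta_D(i_t)>B(D)w_t$ has probability less than $\eta$. The variance of $R_D(x_{i_t})$ is at most $w_t\le Tw_t^2$. By Chebyshev's inequality, $|R_D(x_{i_t})-r_t|>\sqrt{T/\eta}\,w_t$ has probability at most $\eta$. So the forecast fails to be $b_D$-accurate with conditional probability at most $2\eta$.

Call a forecast a *checkpoint* if the earlier checkpoints do not cover it. This is determined by the history before its round. By Lemma 1(ii) there are at most $L^2$ checkpoints. Hence all of them are $b_D$-accurate, except with probability $2\eta L^2=1/(100L^2)$. In that case, Lemma 1(i) makes every forecast $11b_D$-accurate.

Including the probability of quitting, the total is at most $3\eta+1/(50L^2)$. This is at most $1/(40L^2)$ because $L\ge2$. ∎

### B.3 Choosing the Priors

**Lemma 4.** Either a $B$-lure exists, or there is a distribution over priors under which, for every fixed $D$, the scout is unsound with probability at most $1/(11L^2)$. One of the two can be found efficiently.

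*Proof.* Run exponential weights on $\mathcal F$ for $J=\lceil H/\eta^2\rceil$ steps, producing priors $\mu_1,\dots,\mu_J$. At step $j$, estimate within $\eta/2$ the probability that Algorithm 1 quits under $\mu_j$.

If the estimate is at least $3\eta/2$, return the lure of Lemma 2. Otherwise Lemma 3 applies to $\mu_j$. Let $\varphi_j(D)$ be the probability that a scout with prior $\mu_j$ is unsound when the true curve is $D$. Use estimates $\hat\varphi_j(D)\in[0,1]$, accurate within $\eta/2$, as the gains.

Suppose no lure is returned. The standard regret bound for exponential weights gives, for every $D$,
$$\frac1J\sum_j\hat\varphi_j(D)\le\frac1J\sum_j\mathbb E_{\mu_j}\hat\varphi_j+\sqrt{H/J}.$$
Hence $\frac1J\sum_j\varphi_j(D)\le\frac1{40L^2}+2\eta\le\frac1{11L^2}$. Return the uniform distribution on $\mu_1,\dots,\mu_J$.

Using exact probabilities proves existence. Estimating them by simulation gives the efficient algorithm. ∎

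### B.4 Proof of Theorem 1

Assume the second outcome of Lemma 4, and fix $D$. Draw in advance an independent table of demands for each scout. This defines each scout's full run, whether or not the committee lets it finish.

The scouts are then unsound independently. Let $\mathcal E$ be the event that fewer than $L$ of them are unsound. Then
$$\mathbb P[\mathcal E^c]\le\binom kL(11L^2)^{-L}\le(2e/11)^L\le2^{-L}\le1/T .$$

On $\mathcal E$ we have two facts.

- *A scout always remains.* By Lemma 1(ii), each ledger holds at most $L^2$ forecasts. So at most $L^3$ scouts are dismissed. Since $k>L^3+L-1$, some sound scout is never dismissed.
- *Every played forecast is $121b_D$-accurate.* Each scout writes in at most one ledger. So some ledger contains only forecasts of sound scouts. That ledger covers every played forecast, and Lemma 1(i) applies.

Rounds with no scout therefore contribute at most $T\,\mathbb P[\mathcal E^c]\le1$ to the regret. The other rounds contribute the expectation of
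$$\sum(R_D^*-r)+\sum(r-xY),$$
where $r$, $x$ and $Y$ are the forecast revenue, price and demand of the round.

On $\mathcal E$, the first sum is at most $121b_DkW$, because each scout's played rounds have total progress at most $W$. On $\mathcal E^c$ it is at most $T$.

In the second sum, each scout contributes at most $\Gamma$ plus its last term. That term is at most $1+\max_t|Y_t-D(x_{i_t})|$, whose expectation is at most $1+\sqrt T$. Altogether,
$$\mathrm{Reg}(\pi,D)\le121\,b_D\,kW+k(\Gamma+1+\sqrt T)+2=O(HL^5)\big(B(D)+L^2\sqrt T\big).\qquad∎$$

### B.5 Proof of Theorem 3

**Part 1.** The lower bound follows from Theorem 2 with constant budgets. The upper bound is Theorem 1 with $B=\Lambda+1$.

To find the policy, try the constant budgets $\lambda=1,2,4,\dots$ until the algorithm of Theorem 1 returns a policy. No index is poor once $\lambda\ge T$, so the search ends. The final value satisfies $\lambda\le\max\{1,2\Lambda\}$.

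**Part 2.** By Theorem 2, there is no lure for $B=9K\eta^{-4}A$. Apply Theorem 1.

**Part 3.** Let $\alpha=1/(T|\mathcal F|)$ and $\kappa'(D)=\kappa(D)+\alpha$. Start from $B\equiv1$. Whenever the algorithm of Theorem 1 returns a lure, with prior $\mu$, update
$$B(D)\leftarrow B(D)+\alpha\,\mu(D)/\kappa'(D)\qquad\text{for every }D\text{ with }B(D)<T,$$
and call the algorithm again. Each increment is at most $1$, so $1\le B\le T+1$ throughout.

Fix any markdown policy $\pi$, with Bayesian regret $M\le T$, and define
$$\Phi=\sum_D\kappa'(D)\,\mathrm{Reg}(\pi,D)\ln B(D).$$
Then $0\le\Phi\le(M+1)\ln(T+1)$. Since $\ln(1+u)\ge u/2$ on $[0,1]$, Theorem 2 shows that each update raises $\Phi$ by at least $\alpha\eta^4/(16K)$. So there are polynomially many updates.

Each update raises $\sum_D\kappa'(D)B(D)$ by at most $\alpha$. The final budget therefore satisfies
$$\mathbb E_\kappa B\le2+16K\eta^{-4}(M+1)\ln(T+1).$$
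Take the infimum over $\pi$, and average the guarantee of Theorem 1 over $\kappa$. ∎

### B.6 Proof of Corollary 2

With $B=\Lambda^0+1$, every posterior has an index that is not poor. Let Algorithm 1 request such an index in each round. It never quits, and Lemmas 3 and 4 and Section B.4 apply unchanged.

For the lower bound, take a lure with empty signals, so that all indices are poor under the prior. The proof of Theorem 2 below uses monotonicity only for property (1), and to ensure that the active rounds form an initial segment. Both now hold for every policy. ∎

## C Proofs of Lower Bounds

### C.1 Proof of Theorem 2

We compare the real market with one in which demands reveal nothing beyond the disclosure. Write
$$m_i=\mathbb E_{\rho_i}D(x_i),\qquad w_i=w(\rho_i,i),\qquad \varepsilon=\frac{\eta^2}{2K}.$$
Draw $(D,S_1,\dots,S_N)$ from the lure, and draw the policy's random seed independently. The policy does not see the signals.

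Under $P$, demands at index $i$ have law $\nu_{D(x_i)}$. Under $Q$, they have law $\nu_{m_i}$ and are generated from independent uniform variables. Let $U$ consist of these variables and the seed.

Put $\omega_t=\sum_{s\le t}w_{i_s}$. Call round $t$ *active* if $\omega_{t-1}<\varepsilon$ and each index $i\le i_t$ is poor under $\rho_i$. Call it *recorded* if, in addition, $\omega_t<\varepsilon$. Both properties are determined before $Y_t$ is drawn. The active rounds form an initial segment, and all but possibly the last are recorded. Define
$$c_t=\mathbf 1\{t\text{ active}\}\min\{w_{i_t},\,\varepsilon-\omega_{t-1}\},\qquad Z=\frac1\varepsilon\sum_tc_t\,\mathbf 1\{\Delta_D(i_t)>B(D)w_{i_t}\}.$$
Then $Z\in[0,1]$. It is a function of the *transcript*, which consists of $D$, the signals, the seed and the recorded demands.

Under $Q$, a markdown policy that is at index $i$ has seen only demands generated from $m_1,\dots,m_i$. Hence
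$$c_t\mathbf 1\{i_t=i\}\ \text{ and }\ \mathbf 1\{t\text{ recorded},\,i_t=i\}\ \text{ are functions of }(S_1,\dots,S_i,U).\tag1$$
Given $(S_1,\dots,S_i,U)$, the curve $D$ has law $\rho_i$. This has two consequences.

*The two markets are close.* By the chain rule, Assumption 1 and (1), the laws of the transcript satisfy
$$\mathrm{KL}(Q\|P)\le K\,\mathbb E_Q\sum_{t\text{ recorded}}\big(m_{i_t}-D(x_{i_t})\big)^2\le K\,\mathbb E_Q\sum_{t\text{ recorded}}w_{i_t}\le K\varepsilon=\frac{\eta^2}2 .$$

*The policy loses under $Q$.* Active rounds use poor indices, so (1) gives $\mathbb E_QZ\ge(\eta/\varepsilon)\,\mathbb E_Q\sum_tc_t$. With probability at least $\eta$, all indices are poor. In that case $\sum_tc_t=\varepsilon$, because $\omega_T\ge1$. Thus $\mathbb E_QZ\ge\eta^2$.

Since $e^Z\le1+2Z$, the Donsker–Varadhan inequality gives $\eta^2\le\eta^2/2+2\,\mathbb E_PZ$. So $\mathbb E_PZ\ge\eta^2/4$.

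Finally, $\Delta_D(i)>B(D)w_i$ is possible only if $B(D)<T$. Hence
$$\varepsilon Z\le\mathbf 1\{B(D)<T\}\sum_t\frac{\Delta_D(i_t)}{B(D)} .$$
Taking expectations under $P$ gives the bound $\varepsilon\eta^2/4=\eta^4/(8K)$. ∎

### C.2 Proof of Theorem 4

We hide one bit in a coset of a code, as in Ozarow and Wyner's wiretap coding. Let $n=\lceil T^{1/4}\rceil$ and $\varepsilon=1/(32n)$. The Gilbert–Varshamov argument for random linear codes gives a constant $c>0$, a linear code $C_0\subset\{0,1\}^n$ of dimension $\lfloor n/2\rfloor$, and a different coset $C_1$, with two properties:

- Distinct words of $C_0\cup C_1$ differ in at least $cn$ places.
- The dual distance of $C_0$ exceeds $cn$. So any $\lfloor cn\rfloor$ coordinates of a uniform word of $C_0$, or of $C_1$, are independent fair bits.

Take $n$ prices in $(\frac12,1]$, followed by $\frac12$ and $\frac14$. For $s\in\{0,1\}$ and $z\in C_s$, define
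$$D_z(x_i)=\varepsilon(i+z_i)\ \ (i\le n),\qquad D_z(\tfrac12)=\tfrac14,\qquad D_z(\tfrac14)=\tfrac{1+3s}4 .$$
The optimal price is $\frac12$ if $s=0$ and $\frac14$ if $s=1$. Every other price has gap at least $\frac1{16}$.

*The coefficient is small.* Consider a $\lambda$-lure, with $m_i$ as in Section C.1. Let $\hat z$ be a word of $C_0\cup C_1$ minimizing $\sum_{i\le n}(D_{\hat z}(x_i)-m_i)^2$. Let $E$ be the event that the first $n$ indices are poor.

A poor index has variance below $1/\lambda$, so
$$\mathbb E\Big[\mathbf 1_E\sum_{i\le n}(D_z(x_i)-m_i)^2\Big]\le n/\lambda.$$
If $\hat z\ne z$, the sum is at least $cn\varepsilon^2/4$. Thus $\mathbb P[E,\hat z\ne z]\le4/(c\varepsilon^2\lambda)$.

The optimal index of $D_{\hat z}$ exceeds $n$ and is determined by $S_1,\dots,S_n$. When it is poor, the posterior at that index gives $\{z\neq\hat z\}$ probability at least $\eta$. Hence $\mathbb P[E,\hat z\ne z]\ge\eta^2$. It follows that $\lambda\le4/(c\varepsilon^2\eta^2)=\tilde O(\sqrt T)$.

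*The regret is large.* Let $P_s$ be the law of a run with $z$ uniform in $C_s$, and let $q=\lfloor c^2/(100\varepsilon^2)\rfloor$. The laws of the first $q$ demands at $x_i$ under $z_i=0$ and $z_i=1$ are within total variation $c/20$. These demands can therefore be generated by reading $z_i$ only when an independent coin of bias $c/20$ lands heads. With probability at least $0.9$, at most $cn/2$ coins land heads.

Let $A$ be the event that, within $\lfloor T/2\rfloor$ rounds, the policy requests price $\frac14$ or spends $\lfloor cnq/2\rfloor$ rounds on the first $n$ prices. Until $A$ is decided, at most $cn/2$ of the first $n$ prices are used more than $q$ times. So on the coin event above, deciding $A$ reads at most $cn$ bits of $z$, and these reveal nothing about $s$. Hence $P_0(A)+P_1(A^c)\ge0.9$.

The event $A$ costs $\Omega(nq)=\Omega(T^{3/4})$ when $s=0$. Its complement costs $\Omega(T)$ when $s=1$. ∎

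### C.3 Proof of Theorem 5

Consider a monotone formula $\bigwedge_e\bigvee_{j\in J_e}\bigwedge_{u\in U_j}z_u$, where the sets $J_e$ are disjoint and all $J_e$ and $U_j$ are nonempty. We call $e$ a clause and $j$ a term. Let $\mathrm{opt}$ be the least number of true variables in a satisfying assignment. Dinur and Safra [6] proved that, for every fixed $\xi>0$, approximating $\mathrm{opt}$ within $2^{\log^{1-\xi}n}$ is NP-hard, where $n$ is the size of the formula. We may assume that $n$ is large and exceeds the total number of variables and terms.

**Construction.** Set
$$T=n^p,\qquad\gamma=\frac1{100n},\qquad\tau=\frac{\sqrt T}{n^8}.$$
Here $p$ is a constant multiple of $4$, large enough that $\gamma\tau\ge T^a$ and $\tau\ge n/\gamma^2$.

Space the prices evenly in $[\frac12,1]$. From the top, there is one price for each variable, then one for each term, then a final price. There is a curve $(e,u)$ for each clause $e$ and each $u$ that is either a variable or the symbol $0$. Its revenue is $\frac14-\gamma$, with three exceptions:

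- At the price of variable $u$, it is $\frac14-\gamma-\tau^{-1/2}$.
- At the price of a term $j\in J_e$, it is $\frac14-T^{-1/2}\mathbf 1\{u\in U_j\}$.
- At the final price, it is $\frac14$ if $u\ne0$.

The optimal revenue is always $\frac14$. Revenues vary by at most $2\gamma$ and prices are at least $1/(2n)$ apart, so every demand function is decreasing.

**Upper bound.** Test each true variable of an optimal assignment for $O(\tau\log T)$ rounds. If one shows the lower revenue, move to the final price. Otherwise, test one satisfied term of each clause for $O(\gamma^{-2}\log T)$ rounds, and stay at the one with revenue $\frac14$. All tests are correct with probability $1-1/T$. Thus $\mathrm{Reg}^*=O(\gamma\tau\,\mathrm{opt}\log T)$.

**Lower bound.** Suppose a policy has regret at most $\gamma\tau\,\mathrm{opt}/4\le\tau$ on every curve. Let $G$ be the set of variables whose price it posts more than $\tau$ times. Let $A_{e,u}$ be the event that $u\notin G$ and at least $T/(2n)$ rounds are spent on terms of $J_e$ that contain $u$. This event costs $\sqrt T/(2n)$ under $(e,u)$, so $P_{e,u}(A_{e,u})\le2n^{-7}$.

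The event is decided before the policy posts the final price, or posts the price of $u$ for the $(\tau+1)$-st time. Up to that point, the squared differences between the mean demands of $(e,0)$ and $(e,u)$ sum to at most $8$. So the Gaussian likelihood ratio of the stopped history has second moment at most $\exp(8)$. By the Cauchy–Schwarz inequality, $P_{e,0}(A_{e,u})=O(n^{-7/2})$.

Under $(e,0)$, the policy spends at least $T/2$ rounds on $J_e$, except with probability $2\tau/(\gamma T)=O(n^{-7})$. If it does so and $G$ violates clause $e$, then some $A_{e,u}$ occurs. So $G$ violates $e$ with probability $O(n^{-5/2})$.

The variable prices come first, and all curves $(e,0)$ agree on them. Hence $G$ has the same law under all these curves. By a union bound over the clauses, $G$ satisfies the formula with probability at least $\frac12$. The regret under $(e,0)$ is then at least $\gamma\tau\,\mathrm{opt}/2$, a contradiction.

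Therefore $\mathrm{opt}/4\le\mathrm{Reg}^*/(\gamma\tau)\le O(\mathrm{opt}\log n)$. Since $T^a\le\gamma\tau$, the number $V/(\gamma\tau)$ would approximate $\mathrm{opt}$ within a polylogarithmic factor. By [6], this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
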